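\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Kanoh--Yoshise Bounds\\ for Chubanov's Method over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the computational bounds stated by Kanoh and Yoshise (2024) for the feasibility problem over a symmetric cone. The proof has two steps. A telescoping sum shows that a three-line Peaceman--Rachford iteration yields either a solution or an approximate dual solution. In the second case, a known rescaling increases the determinant of every solution while keeping its trace bounded. The same argument covers the von Neumann bound, the smooth perceptron bound and the bound in terms of Pe\~na and Soheili's condition measure, and it does not decompose the cone into simple factors. Our algorithm differs from that of Kanoh and Yoshise. Some change is necessary: we give an instance of rank four on which their algorithm returns a wrong answer.
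\end{abstract}

\section{Introduction}

Chubanov \cite{Chubanov2015} showed how to find a positive solution of $Ax=0$ in polynomial time by alternating two operations. A \emph{basic procedure} searches for a solution with cheap projection steps. When it fails, a \emph{main algorithm} uses its output to rescale the variables. Roos \cite{Roos} later sharpened the criterion for rescaling.

For a symmetric cone $\K$ of rank $r$ in a space $\E$ of dimension $d$, and a surjective linear map $\A:\E\to\mathbb{R}^m$, the corresponding problem and its normalized form are
\[
\begin{array}{lll}
{\rm P}(\A) & \mbox{find } x\in\inte\K & \mbox{s.t. } \A(x)=0,\\[2pt]
{\rm P}_{S_\infty}(\A) & \mbox{find } x\in\inte\K & \mbox{s.t. } \A(x)=0,\ \lambda_{\max}(x)\le 1.
\end{array}
\]
A solution of ${\rm P}_{S_\infty}(\A)$ is \emph{$\varepsilon$-feasible} if $\lambda_{\min}(x)\ge\varepsilon$. Pe\~na and Soheili \cite{PS} rescale along one primitive idempotent at a time and measure progress by
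\[
\delta:=\max\{\det x \mid x\in\ker\A\cap\inte\K,\ \|x\|^2=r\}.
\]
Louren\c{c}o et al.\ \cite{LKMT} write $\K$ as a product of $p$ simple cones of ranks $r_1,\dots,r_p$, the largest being $r_{\max}$, and measure progress by a volume in each factor.

Kanoh and Yoshise \cite{KY} carry Roos's criterion over to symmetric cones.\footnote{Statement numbers refer to the arXiv version of April 2023.} Fix $\varepsilon,\xi\in(0,1)$, put $\tau:=\log\varepsilon/\log\xi$, and let $C^{\rm sd}$ be the cost of a spectral decomposition. Their main result is that one can solve ${\rm P}(\A)$, solve its alternative system, or rule out $\varepsilon$-feasible solutions, with
\begin{itemize}
\item at most $r\tau-p+1$ calls of the basic procedure (Proposition 5.2);
\item at most $p^2r_{\max}^2/\xi^2$ iterations per call, or $2\sqrt2\,pr_{\max}/\xi$ if the von Neumann scheme is replaced by the smooth perceptron (Propositions 4.4 and 4.5);
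\item at most $\log_\xi\delta$ rescalings if $\K$ is simple and ${\rm P}(\A)$ is feasible (Proposition 6.6).
\end{itemize}
The resulting total cost is
\begin{equation}\label{eq:KY}
\mathcal{O}\Big(r\tau\Big(m^3+m^2d+\frac{p^2r_{\max}^2}{\xi^2}\max(C^{\rm sd},md)\Big)\Big).
\end{equation}

Our purpose is to derive these bounds, stated precisely in Theorem \ref{thm:main}, from two short computations, Propositions \ref{prop:scale} and \ref{prop:basic}. The result cannot be proved for the algorithm of \cite{KY} itself, because that algorithm can wrongly rule out $\varepsilon$-feasible solutions (Section \ref{sec:example}). We prove it for another projection and rescaling algorithm with the same cost per iteration. Apart from rounding, there is one qualification. Together with the smooth perceptron count, we obtain the additive term $-p+1$ only for small $\varepsilon$; for the value $\xi=1/4$ used in \cite{KY}, $\varepsilon\le1/64$ suffices. This term enters none of the cost bounds.

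The closest earlier proof is Chubanov's \cite{Chubanov2025}, for products of semidefinite cones. He normalizes the trace, rescales by $e+y$, and uses $\det(e+y)\ge1+\tr y$ to gain a factor $3/2$ after $\mathcal{O}(r^2)$ von Neumann steps. Proposition \ref{prop:scale} is that argument in Jordan algebra notation with a free step length, and we claim no novelty for it. Rescaling by a combination of $e$ and $y$ already appears in \cite{LKMT}, the determinant as a measure of progress in \cite{PS}, and related multi-rank rescalings in \cite{DVZ,HR}.

The further simplification is in the basic procedure. The bounds above draw on two separate convergence analyses, one for the von Neumann scheme and one for the smooth perceptron \cite{SP,PS}. We replace both by a single sum, with no line search, smoothing parameter or step-size schedule. The iteration is Peaceman--Rachford splitting \cite{LM}, and telescoping is the standard route to its ergodic rate \cite{DY}. Mirror-prox has been used for the same purpose in the polyhedral case \cite{YKC,ZR}. To our knowledge, this use of Peaceman--Rachford splitting, inequality \eqref{eq:key}, and the example in Section \ref{sec:example} are new.

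Section \ref{sec:EJA} recalls the Jordan algebra facts we need. Sections \ref{sec:scale}, \ref{sec:basic} and \ref{sec:main} treat the rescaling, the basic procedure and the main algorithm. Section \ref{sec:cost} derives the bounds and compares the proof with earlier ones. Section \ref{sec:example} contains the example, on which nothing else depends, and Section \ref{sec:end} concludes.

\section{Euclidean Jordan algebras and notation}\label{sec:EJA}

\subsection{Standard facts}

Let $\K$ be the cone of squares of a Euclidean Jordan algebra $(\E,\circ)$ with identity $e$ and rank $r$. The algebra need not be simple. We assume $r\ge2$, since $r=1$ means $\E=\mathbb{R}$. We use the inner product $\ip{x}{y}=\tr(x\circ y)$ and its norm $\|\cdot\|$, and write $P_\A$ for the orthogonal projection onto $\ker\A$. The following facts are in \cite[Chapters II and III]{FK}; those stated there for simple algebras extend factor by factor.
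\begin{itemize}
\item Every $x\in\E$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, where the $c_i\in\K$ are orthonormal idempotents of trace one with sum $e$. We have $\tr x=\ip{e}{x}=\sum_i\lambda_i$ and $\det x=\prod_i\lambda_i$.
\item The element $x$ lies in $\K$ (in $\inte\K$) exactly when all $\lambda_i$ are nonnegative (positive). If $x,y\in\K$, then $\ip{x}{y}\ge0$.
\item For $g\in\inte\K$, the map $Q_g(x)=2g\circ(g\circ x)-g^2\circ x$ is self-adjoint, has inverse $Q_{g^{-1}}$, and maps $\inte\K$ onto itself. Moreover, $Q_g(e)=g^2$ and $\det Q_g(x)=(\det g)^2\det x$.
\end{itemize}
In particular, for $w\in\inte\K$,
\begin{equation}\label{eq:Q}
\tr Q_{w^{1/2}}(x)=\ip{w}{x},\qquad \det Q_{w^{1/2}}(x)=\det w\,\det x .
\end{equation}

\subsection{Projection onto the elements of trace one}

Let $\Delta:=\{u\in\K\mid\tr u=1\}$. For $x=\sum_i\lambda_ic_i$, the projection onto $\Delta$ is $\Pi(x)=\sum_i[\lambda_i-\theta]^+c_i$, where $[t]^+=\max(t,0)$ and $\theta$ is chosen to make the trace one. It satisfies the usual projection inequality
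\begin{equation}\label{eq:proj}
\ip{\Pi(x)-x}{\Pi(x)}\le\ip{\Pi(x)-x}{u}\qquad(u\in\Delta).
\end{equation}
Indeed, $\Pi(x)-x=\sum_i[\theta-\lambda_i]^+c_i-\theta e$, so the left side equals $-\theta$ and the right side is at least $-\theta$.

\section{Rescaling of the symmetric cone problem}\label{sec:scale}

We work with the set
\[
S(\A):=\{x\in\ker\A\cap\inte\K\mid \tr x\le r\},
\]
which contains all solutions of ${\rm P}_{S_\infty}(\A)$. Every $x\in S(\A)$ satisfies $\|x\|\le\tr x\le r$, and $\det x\le1$ by the arithmetic--geometric mean inequality.

\begin{proposition}[cf.\ \cite{Chubanov2025,LKMT}]\label{prop:scale}
Let $\eta\in(0,1)$ and $N=\lfloor\sqrt2\,r/\eta\rfloor$. Suppose that $y\in\K$, $\tr y=N$ and $\|P_\A y\|\le1/2$. Put
\[
w:=\frac{re+2y}{r+1},\qquad T:=Q_{w^{1/2}}.
\]
Then every $x\in S(\A)$ satisfies
\[
Tx\in S(\A T^{-1}),\qquad \det x<\eta\det(Tx),\qquad \lambda_{\min}(x)<\eta .
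\]
\end{proposition}

\begin{proof}
We have $\ip{y}{x}=\ip{P_\A y}{x}\le r/2$. Hence $\tr(Tx)=\ip{w}{x}\le(r^2+r)/(r+1)=r$ by \eqref{eq:Q}, which gives the first claim.

Since $r\ge2$, the choice of $N$ gives $1+2N/r>2\sqrt2/\eta$. Also $(1+1/r)^r<\exp(1)<2\sqrt2$. Therefore
\[
\det w=\frac{\prod_i\big(1+2\lambda_i(y)/r\big)}{(1+1/r)^r}>\frac{1+2N/r}{2\sqrt2}>\frac1\eta ,
\]
and the second claim follows from \eqref{eq:Q}. The third holds because $N\lambda_{\min}(x)\le\ip{y}{x}\le r/2$ and $2N/r>2\sqrt2/\eta-1>1/\eta$.
\end{proof}

\section{Basic procedure}\label{sec:basic}

\subsection{Outline of the basic procedure}

The procedure maintains $z^k\in\ker\A$ and $v^k\in(\ker\A)^\perp$ and runs for a fixed number of steps.

\begin{algo}[Basic procedure]\label{alg:basic}
The input is $P_\A$ and an integer $N\ge1$. Set $z^0=v^0=0$. For $k=1,\dots,N$, compute
\begin{align*}
y^k&=\Pi(2v^{k-1}-2z^{k-1}),\\
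z^k&=P_\A y^k+z^{k-1},\\
v^k&=(y^k-P_\A y^k)-v^{k-1}.
\end{align*}
Return $\hat x=\sum_{k=1}^N(z^k+z^{k-1})$ and $y=\sum_{k=1}^Ny^k$.
\end{algo}

In terms of the point $2(v^k-z^k)$, one step applies the reflection $2\Pi-I$ and then the reflection $I-2P_\A$. This is Peaceman--Rachford splitting for $\Delta$ and $(\ker\A)^\perp$, but we use none of its theory.

\subsection{Output of the basic procedure}

\begin{proposition}\label{prop:basic}
The output of Algorithm \ref{alg:basic} satisfies $\hat x\in\ker\A$, $y\in\K$, $\tr y=N$ and
\begin{equation}\label{eq:key}
\|P_\A y\|^2\le\lambda_{\min}(\hat x)+\tfrac14 .
\end{equation}
In particular, $\hat x$ solves ${\rm P}(\A)$ or $\|P_\A y\|\le1/2$.
\end{proposition}

\begin{proof}
Only \eqref{eq:key} needs proof. Put $h^k:=y^k-(2v^{k-1}-2z^{k-1})$. The update rules give
\[
y^k=(z^k-z^{k-1})+(v^k+v^{k-1}),\qquad h^k=(z^k+z^{k-1})+(v^k-v^{k-1}).
\]
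Every $z^i$ is orthogonal to every $v^j$. So for $u\in\Delta$, inequality \eqref{eq:proj} reads
\[
\|z^k\|^2-\|z^{k-1}\|^2+\|v^k\|^2-\|v^{k-1}\|^2=\ip{h^k}{y^k}\le\ip{h^k}{u}.
\]
Take for $u$ the idempotent belonging to $\lambda_{\min}(\hat x)$ in a spectral decomposition of $\hat x$, and sum over $k$:
\[
\|z^N\|^2+\|v^N\|^2\le\ip{\hat x+v^N}{u}\le\lambda_{\min}(\hat x)+\|v^N\|.
\]
Since $z^N=P_\A y$ and $\|v^N\|-\|v^N\|^2\le1/4$, this proves \eqref{eq:key}.
\end{proof}

\section{Main algorithm}\label{sec:main}

\subsection{Outline of the main algorithm}

\begin{algo}[Main algorithm]\label{alg:main}
The input is $\A$, $\varepsilon\in[0,1)$ and $\eta\in(0,1)$. Set $\A^1=\A$ and $N=\lfloor\sqrt2\,r/\eta\rfloor$. For $k=1,2,\dots$:
\begin{enumerate}
\item Run Algorithm \ref{alg:basic} with $P_{\A^k}$ and $N$, obtaining $\hat x$ and $y$.
\item If $\hat x\in\inte\K$, return $T_1^{-1}\cdots T_{k-1}^{-1}\hat x$.
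\item Otherwise rescale: set $w=(re+2y)/(r+1)$, $T_k=Q_{w^{1/2}}$ and $\A^{k+1}=\A^kT_k^{-1}$.
\item If $\eta^k\le\varepsilon^r$ or $\eta\le\varepsilon$, stop and report that there is no $\varepsilon$-feasible solution.
\end{enumerate}
\end{algo}

The choice $\varepsilon=0$ switches off step 4. The third outcome permitted in \cite{KY}, a solution of the alternative system, is never needed.

\subsection{Finite termination of the main algorithm}

\begin{proposition}\label{prop:main}
After $k\ge1$ rescalings, every $x\in S(\A)$ satisfies
\begin{equation}\label{eq:det}
\lambda_{\min}(x)^r\le\det x<\eta^k\qquad\mbox{and}\qquad\lambda_{\min}(x)<\eta .
\end{equation}
Both outputs of Algorithm \ref{alg:main} are correct. If $\varepsilon>0$, it calls the basic procedure at most $\lceil r\log_\eta\varepsilon\rceil$ times, and only once if $\eta\le\varepsilon$. If ${\rm P}(\A)$ is feasible, it rescales at most $\log_\eta\delta$ times.
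\end{proposition}

\begin{proof}
By Proposition \ref{prop:basic}, Proposition \ref{prop:scale} applies whenever step 3 is reached. Thus $\bar x:=T_k\cdots T_1x$ lies in $S(\A^{k+1})$, and $\det x<\eta^k\det\bar x\le\eta^k$. The first rescaling also gives $\lambda_{\min}(x)<\eta$. This proves \eqref{eq:det}, which justifies the report in step 4. The point returned in step 2 solves ${\rm P}(\A)$, because $\A^k=\A T_1^{-1}\cdots T_{k-1}^{-1}$ and each $T_j^{-1}$ preserves $\inte\K$. The number of calls is read off from step 4.

Finally, $\|x\|^2=r$ implies $\tr x\le\|e\|\,\|x\|=r$. So the maximizer defining $\delta$ lies in $S(\A)$, and \eqref{eq:det} gives $\delta<\eta^k$.
\end{proof}

\section{Computational costs}\label{sec:cost}

\subsection{The bounds of Kanoh and Yoshise}

As in \cite{KY}, we count exact arithmetic operations in the standard coordinates of $\E$, and $C^{\rm sd}$ covers passing between an element and its spectral decomposition.

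\begin{theorem}\label{thm:main}
Let $\K$ be a product of $p$ simple symmetric cones, of total rank $r\ge2$ and largest rank $r_{\max}$. Let $\varepsilon,\xi\in(0,1)$ and $\tau=\log\varepsilon/\log\xi$. Algorithm \ref{alg:main} returns a solution of ${\rm P}(\A)$ or correctly reports that ${\rm P}_{S_\infty}(\A)$ has no $\varepsilon$-feasible solution. Moreover:
\begin{enumerate}
\item[(a)] With $\eta=\xi^2$, it makes at most $\max\{1,\,r\tau-p+1\}$ calls of the basic procedure, each of at most $p^2r_{\max}^2/\xi^2$ iterations.
\item[(b)] With $\eta=\xi/2$, it makes at most $\lceil r\tau\rceil$ calls, each of at most $2\sqrt2\,r/\xi\le2\sqrt2\,pr_{\max}/\xi$ iterations. If $r\tau\ge p\log_2(2/\xi)$, it makes at most $r\tau-p+1$ calls.
\item[(c)] If ${\rm P}(\A)$ is feasible and step 4 is switched off, then with either choice of $\eta$ it finds a solution after at most $\log_\xi\delta$ rescalings.
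\item[(d)] One iteration of the main algorithm costs $\mathcal{O}(m^3+m^2d+N\max(C^{\rm sd},md))$. Hence both choices meet the bound \eqref{eq:KY}, with $r\tau$ rounded up, and choice (b) has total cost
\[
\mathcal{O}\Big(\lceil r\tau\rceil\Big(m^3+m^2d+\frac r\xi\max(C^{\rm sd},md)\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We substitute into Proposition \ref{prop:main}, using $p\le r\le pr_{\max}$.

(a) Here $N\le\sqrt2\,r/\xi^2\le r^2/\xi^2$. If $\tau\le2$, then $\eta\le\varepsilon$ and there is one call. Otherwise there are at most $\lceil r\tau/2\rceil\le r\tau-r+1$ calls.

(b) Here $N\le2\sqrt2\,r/\xi$ and $r\log_\eta\varepsilon=r\tau-r\tau/\log_2(2/\xi)$.

(c) In both cases $\eta\le\xi$, so $\log_\eta\delta\le\log_\xi\delta$.

(d) Forming and factoring $\A^k(\A^k)^*$ costs $\mathcal{O}(m^3+m^2d)$, after which $P_{\A^k}$ is applied in $\mathcal{O}(md)$ operations. Evaluating $\Pi$ costs $\mathcal{O}(C^{\rm sd})$, plus $\mathcal{O}(r)$ to find $\theta$ \cite{Brucker}. A Jordan product costs $\mathcal{O}(rd)$. So forming $\A^{k+1}$ and later undoing $T_k$ cost $\mathcal{O}(C^{\rm sd}+mrd)$, which is absorbed because $N\ge r$.
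\end{proof}

The maximum in (a) is needed because $r\tau-p+1$ can be negative. Likewise, (c) counts rescalings because one call is needed even when $\delta=1$.

\begin{remark}
The blockwise estimate of \cite[Proposition 5.1]{KY} is not needed for the theorem, but the same computation provides it. Replace $\tr x\le r$ by $\tr x_\ell\le r_\ell$ for each block $\ell$, so that $\|x\|\le\rho:=\sqrt p\,r_{\max}$. Take $N=\lfloor\sqrt2\,p\rho/\xi\rfloor\le p^2r_{\max}^2/\xi^2$. After an unsuccessful call, choose a block with $\tr y_\ell\ge N/p$ and rescale only that block, by $w=\frac{r_\ell}{r_\ell+1}(e_\ell+2y_\ell/\rho)$. Since $\ip{y_\ell}{x_\ell}\le\ip{y}{x}\le\rho/2$ and $p\rho\ge2$, we get
\[
\ip{w}{x_\ell}\le r_\ell,\qquad \det w>\frac{1+2N/(p\rho)}{2\sqrt2}>\frac1\xi .
\]
Hence every solution of ${\rm P}_{S_\infty}(\A)$ satisfies $\lambda_{\min}(x_\ell)^{r_\ell}\le\xi^{k}$ once block $\ell$ has been rescaled $k$ times.
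\end{remark}

\subsection{Comparison with earlier proofs}

Table \ref{tab} lists what each analysis of the rescaling uses, and the number of basic iterations needed for a constant factor of progress.

\begin{table}[h]
\centering\small
\caption{Rescaling analyses and iterations per call}\label{tab}
\begin{tabular}{llll}\toprule
 & Analysis of the rescaling & von Neumann & Accelerated\\ \midrule
\cite{PS} & determinant, expansion of $\|Q_g(x)\|^2$ & $\mathcal{O}(r^4)$ & $\mathcal{O}(r^2)$\\
\cite{LKMT} & volumes in each block, self-concordance & $\mathcal{O}(p^3r_{\max}^2)$ & $\mathcal{O}(p^{3/2}r_{\max})$\\
\cite{KY}, as stated & Lagrangian duality, cuts in each block & $\mathcal{O}(p^2r_{\max}^2)$ & $\mathcal{O}(pr_{\max})$\\
\cite{Chubanov2025}, semidefinite & trace and determinant & $\mathcal{O}(r^2)$ & not treated\\
This paper & trace and determinant & not needed & $\mathcal{O}(r)$\\ \bottomrule
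\end{tabular}
\end{table}

The orders of magnitude in Theorem \ref{thm:main} could also be reached by combining the rescaling of \cite{Chubanov2025} with the smooth perceptron. That route requires the convergence proof of the smooth perceptron, an induction on coupled sequences with a decreasing smoothing parameter. Proposition \ref{prop:basic} removes this part. It also has a better constant. After $N$ unsuccessful steps it gives $\bar y=y/N\in\Delta$ with $\|P_\A\bar y\|\le1/(2N)$, against $2\sqrt2/(N+1)$ for the smooth perceptron and $1/\sqrt N$ for the von Neumann scheme \cite{PS}. This constant pays for the factor $\exp(1)$ lost in Proposition \ref{prop:scale}, so we recover the explicit iteration counts of \cite{KY} as well as their orders.

\section{An instance on which the original algorithm fails}\label{sec:example}

\subsection{The original rule}

The basic procedure of \cite[Algorithms 1 and 2]{KY} starts from $e/r$. Up to the factor $1/r$, it therefore first examines $z=P_\A e$ and $v=e-z=\sum_i\lambda_ic_i$. Let $\sigma=\sum_i[-\lambda_i]^+$. If $z\notin\K$ and $v\notin\K$, it \emph{cuts} every $c_i$ with $\sigma\le\xi\lambda_i$. If there is a cut, the call ends and $\A$ is replaced by $\A Q_g$, where
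\[
g=\sqrt\xi\sum_{i\ {\rm cut}}c_i+\sum_{i\ {\rm not\ cut}}c_i .
\]
Once some block $\ell$ has received at least $r_\ell\tau$ cuts, the algorithm reports that there is no $\varepsilon$-feasible solution.

\subsection{The instance}

Take $\K=\mathbb{S}^2_+\times\mathbb{R}_+\times\mathbb{R}_+$ with variables $(X,t,s)$. Let $\xi=1/4$ and $\varepsilon=1/60$, so that $2<\tau<3$. Put
\[
D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \gamma=\frac{33}{1025},
\]
and let $\A(x)=(\ip{a_1}{x},\ip{a_2}{x})$, where
\[
a_1=\big(\diag(\tfrac{12}{17},-\tfrac3{17}),\,32\gamma,\,\gamma\big),\qquad a_2=(-F,\,32,\,1).
\]
Both equations hold at
\[
X=\begin{pmatrix}3539/20500&3/10\\3/10&4/5\end{pmatrix},\qquad t=s=\frac1{55}.
\]
Since $0<\tr X<1$ and $\det X>1/55$, the eigenvalues of $X$ lie in $(1/55,1)$. So this point is $\varepsilon$-feasible.

\subsection{The run of the algorithm}

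\emph{First call.} We have $\ip{e}{a_1}=\|a_1\|^2=\frac9{17}+33\gamma$ and $\ip{e}{a_2}=\ip{a_1}{a_2}=33$. Hence $v=a_1\notin\K$, and $z\notin\K$ because $32\gamma>1$. Here $\sigma=3/17$, so the idempotents with eigenvalues $12/17$ and $32\gamma$ are cut. Thus $g=(\diag(\frac12,1),\frac12,1)$, and the new rows are proportional to
\begin{equation}\label{eq:rows}
(\beta D,\,q,\,1)\quad\mbox{and}\quad(-F/2,\,q,\,1),\qquad\mbox{where }\beta=\frac{1025}{187},\ q=8 .
\end{equation}

\emph{Second and third calls.} Consider the rows \eqref{eq:rows} with $q\in\{8,2\}$. Let $W$ be the point of least norm on the line through $\beta D$ and $-F/2$. Its eigenvalues are $\pm\omega$, where $\omega=(4+\beta^{-2})^{-1/2}\in(\frac14,\frac12)$. The row space has the orthogonal basis $(W,q,1)$, $(\beta D+F/2,0,0)$, and the second vector is orthogonal to $e$. Therefore
\[
v=\frac{q+1}{q^2+1+2\omega^2}\,(W,q,1)\notin\K .
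\]
The $t$-entry of $v$ exceeds $1$ because $q>1+2\omega^2$, so $z\notin\K$. Among $\lambda\in\{\omega,q,1\}$, only $\lambda=q$ satisfies $\omega\le\lambda/4$. So only $t$ is cut, and $q$ is replaced by $q/4$. This happens with $q=8$ in the second call and with $q=2$ in the third.

The block $t$ has now received $3\ge\tau$ cuts, and the algorithm wrongly reports that there is no $\varepsilon$-feasible solution.

\begin{remark}
The proof of \cite[Proposition 5.1]{KY} needs $Q_{g^{-1}}$ to keep the largest eigenvalue of each solution at most one. Proposition 3.5 there proves an inclusion in the opposite direction, and the needed property can fail when the solution does not commute with $g$. The trace avoids this difficulty because of \eqref{eq:Q}. Two other steps of \cite{KY} also need repair. The last line of the proof of Proposition 4.3 bounds the trace of an element of $\K$ by its norm, which loses a factor of up to $\sqrt r$. Proposition 6.5 bounds the growth of $\delta$ from above, whereas Proposition 6.6 needs a bound from below. We have used none of these statements.
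\end{remark}

\section{Concluding remarks}\label{sec:end}

The bounds of Kanoh and Yoshise follow from two facts:
\begin{itemize}
\item $N$ Peaceman--Rachford steps give a solution, or an element $y\in\K$ with $\tr y=N$ and $\|P_\A y\|\le1/2$;
\item rescaling by $(re+2y)/(r+1)$ then preserves $\tr x\le r$ for solutions $x$ and multiplies $\det x$ by more than $(1+2N/r)/\exp(1)$.
\end{itemize}
We have made no numerical experiments. The method of \cite{KY} performs well in the tests reported there, and the interior points it returns are unaffected by the example above. How Algorithm \ref{alg:main} compares with it in practice remains to be tested.

\begin{thebibliography}{99}\small
\bibitem{Brucker} P.~Brucker. An $O(n)$ algorithm for quadratic knapsack problems. \emph{Oper. Res. Lett.} 3 (1984), 163--166.
\bibitem{Chubanov2015} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.} 153 (2015), 687--713.
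\bibitem{Chubanov2025} S.~Chubanov. A polynomial projective algorithm for convex feasibility problems with positive-definite constraints. arXiv:2506.15484, 2025.
\bibitem{DVZ} D.~Dadush, L.~A.~V\'egh and G.~Zambelli. Rescaling algorithms for linear conic feasibility. \emph{Math. Oper. Res.} 45 (2020), 732--754.
\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016, 115--163.
\bibitem{FK} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.
\bibitem{HR} R.~Hoberg and T.~Rothvoss. An improved deterministic rescaling for linear programming algorithms. IPCO 2017; arXiv:1612.04782.
\bibitem{KY} S.~Kanoh and A.~Yoshise. A new extension of Chubanov's method to symmetric cones. \emph{Math. Program.} 205 (2024), 773--812; arXiv:2110.09854.
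\bibitem{LM} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.
\bibitem{LKMT} B.~F.~Louren\c{c}o, T.~Kitahara, M.~Muramatsu and T.~Tsuchiya. An extension of Chubanov's algorithm to symmetric cones. \emph{Math. Program.} 173 (2019), 117--149.
\bibitem{PS} J.~Pe\~na and N.~Soheili. Solving conic systems via projection and rescaling. \emph{Math. Program.} 166 (2017), 87--111.
\bibitem{Roos} K.~Roos. An improved version of Chubanov's method for solving a homogeneous feasibility problem. \emph{Optim. Methods Softw.} 33 (2018), 26--44.
\bibitem{SP} N.~Soheili and J.~Pe\~na. A smooth perceptron algorithm. \emph{SIAM J. Optim.} 22 (2012), 728--737.
\bibitem{YKC} A.~W.~Yu, F.~K{\i}l{\i}n\c{c}-Karzan and J.~Carbonell. Saddle points and accelerated perceptron algorithms. ICML 2014.
\bibitem{ZR} W.~Zhang and K.~Roos. Using Nemirovski's Mirror-Prox method as basic procedure in Chubanov's method for solving homogeneous feasibility problems. Optimization Online, 2018.
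\end{thebibliography}

\end{document}
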